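\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\ns}{\mathrm{ns}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Constraint tightening for sampled-data linear fractional-order systems
without Bernstein polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns polyhedral state constraints, imposed in continuous time
over a finite horizon, on linear Caputo systems of order $\alpha\in(0,1]$ with
piecewise constant inputs. Sopasakis replaced these by finitely many convex
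constraints, using $N_s$ subintervals per sampling interval. He gave an explicit
$O(N_s^{-\min\{1,2\alpha\}})$ bound on the conservatism and showed that the
feasible sets converge when a strictly feasible point exists. We give shorter
proofs of both theorems, for the same constraints and with the same constants.
Bernstein polynomials are replaced by the fact that a derivative vanishes at an
interior maximum, and convergence follows from one explicit convex combination.
The proofs also show that, with $q+1$ nodes per subinterval, the safety margins
may be divided by $q$. Under the same strict feasibility assumption, they give a
rate of convergence for the feasible sets. Two examples show that the exponent
in the conservatism bound cannot be improved for this construction.
\end{abstract}

\noindent\textbf{Keywords:} Sampled-data optimal control, Fractional-order
systems, Semi-infinite constraints

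\section{Introduction}

\subsection{Motivation \& background}

A fractional derivative weighs the whole history of a signal, which makes it a
convenient model of memory \cite{Monje2010}. When a system with such a
derivative is driven by a digital controller, its input changes only at the
sampling instants, but its state has to remain admissible between them too. A
finite number of decision variables must then satisfy a continuum of
constraints.

For linear systems of integer order, polytopic overapproximations reduce these
constraints to finitely many \cite{SPS2014}. For fractional orders, predictive
controllers have been designed for discrete-time models \cite{SS2017}, which do
not describe the state between samples. The continuous-time problem has an
additional difficulty: the response to a jump of the input typically starts like
$t^\alpha$, and so has unbounded slope when $\alpha<1$.

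Sopasakis \cite{Sop2026} deals with this by separating the response to the
latest jump from the rest of the trajectory. On each of $N_s$ subintervals, both
parts are sampled at $q+1$ nodes and a safety margin is added. His main results
are an explicit bound on the resulting conservatism \cite[Thm.~1]{Sop2026} and,
under strict feasibility, the convergence of the feasible sets
\cite[Thm.~2]{Sop2026}. We know of no other proof of them. His argument encloses
vector-valued curves by means of Bernstein polynomials and the moments of the
binomial distribution, and returns to scalar inequalities through support
functions. Convergence is then derived with Berge's maximum theorem and the
hit-and-miss criterion for set limits.

In this paper we prove both theorems without these tools. A constraint only
involves the maximum of a scalar function. At an interior maximum the derivative
is zero, so the nearest node misses the maximum by a second-order amount. This
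justifies the margins of \cite{Sop2026}, and even margins $q$ times smaller. For
the feasible sets, we use the convexity of the \emph{tightened} constraints to
write down a tightened-feasible point near any given feasible point. This needs
a single limit in place of two nested ones, and it gives a rate.

The ingredients have precedents. The grid estimate is classical, and for
polynomials it goes back at least to Rivlin \cite{Rivlin1970}. Floudas and Stein
\cite{FS2007} use related second-order overestimates to obtain feasible points
of semi-infinite programs. The explicit convex combination with a strictly
feasible point is the device behind Robinson's error bound \cite{Robinson1975};
see \cite[Prop.~2.4]{SP2021} for a semi-infinite version. From \cite{Sop2026} we
keep the splitting of the trajectory, the tightened constraints, the Lipschitz
comparison of two maximizers, and the idea of moving towards the strictly
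feasible point. Our contribution is the shorter argument and the refinements
that come with it. No result of \cite{Sop2026} is assumed.

\subsection{Notation and preliminaries}

Each space $\R^d$ carries a fixed norm $\|\cdot\|$ with dual norm
$\|\cdot\|_*$, so that $|v^\top y|\le\|v\|\,\|y\|_*$. A function on an interval
is \emph{$L$-smooth} if it has an $L$-Lipschitz derivative there. We fix an
integer $q\ge1$. For a compact interval $J$ of length $|J|>0$, the set $T(J)$
consists of the $q+1$ equally spaced \emph{nodes} of $J$, endpoints included.

Sets $C_k$ converge to $C$ in the Painlev\'e--Kuratowski sense
\cite[Chap.~4]{RW1998} if $\dist(w,C_k)\to0$ for all $w\in C$, and $C$ contains
every limit of points $w_k\in C_k$ taken along a subsequence. The Mittag-Leffler
functions are the entire functions
$E_{\alpha,\beta}(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+\beta)$ and
$E_\alpha=E_{\alpha,1}$.

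\section{Fractional-order systems}

This section fixes the model. Let $\mathrm{D}^\alpha$ be the Caputo derivative
of order $\alpha\in(0,1]$. The solution of $\mathrm{D}^\alpha x=Ax+Bu$ with
$x(0)=x_0\in\R^n$ is \cite{Kaczorek2011}
\begin{equation}\label{eq:solution}
x(t)=E_\alpha(At^\alpha)x_0+\int_0^t\Phi(t-s)Bu(s)\,\dd s,
\qquad
\Phi(t)=\sum_{j\ge0}\frac{A^jt^{(j+1)\alpha-1}}{\Gamma((j+1)\alpha)}.
\end{equation}
The input takes the value $u_k\in\R^m$ on $[kh,(k+1)h)$, where $h>0$. Put
$I_l=[lh,(l+1)h]$, $\Delta u_0=u_0$, and $\Delta u_k=u_k-u_{k-1}$ for $k\ge1$.
The next formula is a rearrangement of \cite[Prop.~1]{Sop2026}.

\begin{proposition}\label{prop:steps}
Let $G(\rho)=\rho E_{\alpha,\alpha+1}(A\rho)$. For $t\in I_l$,
\begin{equation}\label{eq:steps}
x(t)=E_\alpha(At^\alpha)x_0+\sum_{k=0}^{l}G\bigl((t-kh)^\alpha\bigr)B\Delta u_k .
\end{equation}
\end{proposition}

\begin{proof}
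On $[0,t)$ the input is the sum of steps of height $\Delta u_k$ starting at $kh$,
for $k=0,\dots,l$. The $k$th step contributes
$\bigl(\int_0^{t-kh}\Phi\bigr)B\Delta u_k$ to \eqref{eq:solution}. Termwise
integration gives $\int_0^s\Phi=G(s^\alpha)$, and is legitimate because the
integrated series converges with $\|A\|^j$ in place of $A^j$.
\end{proof}

Fix a horizon $N$ and let $w=(x_0,u_0,\dots,u_{N-1})$. The state constraints are
$H_ix(t)\le b_i$ for $t\in[0,Nh]$ and $i=1,\dots,n_c$, where the $H_i$ are row
vectors. They define the feasible set
\[
\F=\{w: M_{l,i}(w)\le b_i\text{ for all }l,i\},
\qquad
M_{l,i}(w)=\max_{t\in I_l}H_ix(t).
\]
Here and below, $l$ ranges over $0,\dots,N-1$. Since $x(t)$ is linear in $w$,
the set $\F$ is defined by non-strict linear inequalities and is therefore
closed.

\section{Constraint handling}

\subsection{Grid enclosures}

The following estimate takes the place of Bernstein approximation.

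\begin{lemma}[Grid maximum]\label{lem:grid}
If $f:J\to\R^d$ is $L$-smooth and $y\in\R^d$, then
\[
\max_{\xi\in J}f(\xi)^\top y\le
\max_{\xi\in T(J)}f(\xi)^\top y+\frac{L|J|^2}{8q^2}\|y\|_* .
\]
\end{lemma}

\begin{proof}
Let $g=f^\top y$ attain its maximum at $\xi_0$. If $\xi_0$ is an endpoint, it is
a node and we are done. Otherwise $g'(\xi_0)=0$, so
$|g'(\xi)|\le L\|y\|_*|\xi-\xi_0|$ on $J$. Some node $\xi_1$ lies within
$|J|/(2q)$ of $\xi_0$, and integrating between the two points gives
$g(\xi_0)-g(\xi_1)\le\frac12L\|y\|_*\bigl(|J|/(2q)\bigr)^2$.
\end{proof}

Fix a constant $\kappa\ge1/(8q^2)$. For an $L$-smooth $f:[0,1]\to\R^d$ and a
subinterval $J$, choose a Lipschitz constant $L_J\le L$ of $f'$ on $J$, for
instance $L_J=L$. Define
\begin{equation}\label{eq:U}
U_J(f,y)=\max_{\xi\in T(J)}f(\xi)^\top y+\kappa L_J|J|^2\|y\|_* .
\end{equation}
We call the last term the \emph{margin}. The function $U_J(f,\cdot)$ is convex,
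and Lemma~\ref{lem:grid} gives
\begin{equation}\label{eq:safe}
f(\xi)^\top y\le U_J(f,y)\qquad\text{for all }\xi\in J.
\end{equation}
Rescaling $J$ to $[0,1]$ turns the smoothness constant $L_J$ into $L_J|J|^2$.
Hence the choice $\kappa=1/(8q)$ in \eqref{eq:U} is precisely the bound that
\cite{Sop2026} obtains from a Bernstein enclosure of degree $q$ on $J$.

\subsection{Splitting of state trajectories}

Write $t=h(l+\tau)$ with $\tau\in[0,1]$, and let $z_l=(x_0,u_0,\dots,u_l)$. For
$l\ge1$, separating the last term of \eqref{eq:steps} gives
\begin{equation}\label{eq:split}
H_ix(t)=\psi^\sm_{l,i}(\tau)^\top z_{l-1}
+\hat\psi^\ns_{l,i}(\tau^\alpha)^\top\Delta u_l ,
\end{equation}
where the two coefficient functions are defined by
\begin{align*}
\psi^\sm_{l,i}(\tau)^\top z_{l-1}
&=H_iE_\alpha\bigl(Ah^\alpha(l+\tau)^\alpha\bigr)x_0
+\sum_{k=0}^{l-1}H_iG\bigl(h^\alpha(l-k+\tau)^\alpha\bigr)B\Delta u_k,\\
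\hat\psi^\ns_{l,i}(\rho)^\top&=H_iG(h^\alpha\rho)B .
\end{align*}
For $l=0$ we have $H_ix(t)=\hat\psi_{0,i}(\tau^\alpha)^\top z_0$, where
$\hat\psi_{0,i}(\rho)^\top=[\,H_iE_\alpha(Ah^\alpha\rho)\ \ H_iG(h^\alpha\rho)B\,]$.

These three functions are infinitely differentiable on $[0,1]$, because
$E_\alpha$ and $G$ are entire and $l-k\ge1$ in the sum. We may therefore fix
constants such that, on $[0,1]$,
\begin{equation}\label{eq:constants}
\begin{gathered}
\psi^\sm_{l,i}\text{ is $K^\sm_{l,i}$-Lipschitz and $L^\sm_{l,i}$-smooth},\\
\hat\psi^\ns_{l,i}\text{ is $L^\ns_{l,i}$-smooth},\qquad
\hat\psi_{0,i}\text{ is $L_{0,i}$-smooth}.
\end{gathered}
\end{equation}

\subsection{Tractable state constraints}

For an integer $N_s\ge1$ and $r=0,\dots,N_s-1$, let $J_r=[r/N_s,(r+1)/N_s]$ and
$J_r^\alpha=\{\tau^\alpha:\tau\in J_r\}$. Using the constants
\eqref{eq:constants} in \eqref{eq:U}, set
\begin{align*}
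B_{l,i,r}(w)&=U_{J_r}(\psi^\sm_{l,i},z_{l-1})
+U_{J_r^\alpha}(\hat\psi^\ns_{l,i},\Delta u_l)\qquad(l\ge1),\\
B_{0,i,r}(w)&=U_{J_r}(\hat\psi_{0,i},z_0).
\end{align*}
These functions are convex in $w$. The tightened feasible set and the gap are
\begin{align*}
\F_{N_s}&=\{w:B_{l,i,r}(w)\le b_i\text{ for all }l,i,r\},\\
\gap_{l,i,N_s}(w)&=\max_rB_{l,i,r}(w)-M_{l,i}(w).
\end{align*}
For $\kappa=1/(8q)$ they coincide with those of \cite[Sec.~3.4]{Sop2026}.

\subsection{Tightness of the approximations}

With $\kappa=1/(8q)$, the next statement is \cite[Thm.~1]{Sop2026} together with
its companion for $l=0$. With $\kappa=1/(8q^2)$, the margins and the
corresponding terms of the bound are $q$ times smaller.

\begin{theorem}[Conservatism estimate]\label{thm:gap}
Let $\kappa\ge1/(8q^2)$ and let the constants be as in \eqref{eq:constants}. For
all $w$, $i$, $N_s$ and $l\ge1$,
\begin{equation}\label{eq:gap}
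0\le\gap_{l,i,N_s}(w)\le
\left(\frac{K^\sm_{l,i}}{N_s}+\frac{\kappa L^\sm_{l,i}}{N_s^2}\right)\|z_{l-1}\|_*
+\frac{\kappa L^\ns_{l,i}}{N_s^{2\alpha}}\|\Delta u_l\|_* .
\end{equation}
For $l=0$, we have $0\le\gap_{0,i,N_s}(w)\le\kappa L_{0,i}\|z_0\|_*/N_s^2$.
\end{theorem}

\begin{proof}
Let $l\ge1$, and write the right-hand side of \eqref{eq:split} as
$a(\tau)+c(\tau^\alpha)$. Its maximum over $[0,1]$ is $M_{l,i}(w)$. Each $\tau$
belongs to some $J_r$, and \eqref{eq:safe} applied to both terms gives
$a(\tau)+c(\tau^\alpha)\le B_{l,i,r}(w)$. Thus the gap is nonnegative.

For any $r$, the two maxima over nodes in $B_{l,i,r}(w)$ are $a(\tau_1)$ and
$c(\tau_2^\alpha)$ for some $\tau_1,\tau_2\in J_r$. Their sum is
\[
\bigl[a(\tau_2)+c(\tau_2^\alpha)\bigr]+\bigl[a(\tau_1)-a(\tau_2)\bigr]
\le M_{l,i}(w)+\frac{K^\sm_{l,i}}{N_s}\|z_{l-1}\|_* .
\]
Now add the two margins. Here $|J_r|=1/N_s$, and $|J_r^\alpha|\le N_s^{-\alpha}$
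because $(r+1)^\alpha\le r^\alpha+1$. This gives \eqref{eq:gap}.

For $l=0$, apply the same argument to $c(\rho)=\hat\psi_{0,i}(\rho)^\top z_0$,
with $a$ absent and the exponent $\alpha$ replaced by $1$.
\end{proof}

The second statement contains \cite[Thm.~2]{Sop2026} and adds a rate. Put
$\gamma=\min\{1,2\alpha\}$.

\begin{theorem}[Convergence of feasible sets]\label{thm:sets}
Fix $N$, $q$, $\kappa\ge1/(8q^2)$ and the constants \eqref{eq:constants}.
Suppose that some $\bar w$ satisfies $M_{l,i}(\bar w)<b_i$ for all $l,i$. Then
$\F_{N_s}\subseteq\F$, and $\F_{N_s}\to\F$ in the Painlev\'e--Kuratowski sense
as $N_s\to\infty$. More precisely, there are $C$ and $N_0$ such that
\begin{equation}\label{eq:rate}
\dist(w,\F_{N_s})\le C\,\|w\|\,\|w-\bar w\|\,N_s^{-\gamma}
\qquad\text{for all }w\in\F,\ N_s\ge N_0 .
\end{equation}
\end{theorem}

\begin{proof}
The gaps are nonnegative, so the closed set $\F$ contains every $\F_{N_s}$ and
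every limit of their points. It remains to prove \eqref{eq:rate}.

By Theorem~\ref{thm:gap}, all gaps at a point $w$ are at most
$C_0\|w\|N_s^{-\gamma}$, with $C_0$ independent of $w$ and $N_s$. Hence there
are $\sigma>0$ and $N_0$ such that $B_{l,i,r}(\bar w)\le b_i-\sigma$ for all
$l,i,r$ whenever $N_s\ge N_0$. Likewise, any $w\in\F$ satisfies
$B_{l,i,r}(w)\le b_i+\varepsilon$, where $\varepsilon=C_0\|w\|N_s^{-\gamma}$.
By convexity,
\[
w'=\frac{\sigma w+\varepsilon\bar w}{\sigma+\varepsilon}
\quad\text{satisfies}\quad
B_{l,i,r}(w')\le
\frac{\sigma(b_i+\varepsilon)+\varepsilon(b_i-\sigma)}{\sigma+\varepsilon}=b_i .
\]
So $w'\in\F_{N_s}$, and $\|w-w'\|\le(\varepsilon/\sigma)\|w-\bar w\|$.
\end{proof}

\begin{remark}[Input constraints]
The point $w'$ lies on the segment from $w$ to $\bar w$. Theorem~\ref{thm:sets}
therefore also holds for $\F\cap\mathcal W$ and $\F_{N_s}\cap\mathcal W$, for
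any closed convex set $\mathcal W$ containing $\bar w$. This covers closed
convex input constraints, as in \cite[Rem.~1]{Sop2026}, and a prescribed initial
state, provided $\bar w$ satisfies them.
\end{remark}

\section{Examples}

We show that both orders $N_s^{-1}$ and $N_s^{-2\alpha}$ in \eqref{eq:gap} occur
for every $\alpha\in(0,1]$. Take $h=1$, $l=1$, $x_0=0$ and one constraint row
$H$, with the absolute value as the norm on $\R$. The functions $a$ and $c$ are
those in the proof of Theorem~\ref{thm:gap}.

\subsection{The cost of splitting}

Let $A=0$, $B=H=1$, $u_0=-1$ and $u_1=0$. Then
$a(\tau)=-(1+\tau)^\alpha/\Gamma(\alpha+1)$ and $c(\rho)=\rho/\Gamma(\alpha+1)$.
The sum $a(\tau)+c(\tau^\alpha)$ is nondecreasing, so its maximum is $a(1)+c(1)$.
On the last subinterval, $1-1/N_s$ is a node for $a$ and $1$ is a node for $c$.
Whatever the values of $q$ and $\kappa$, the gap is therefore at least
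\[
a(1-1/N_s)-a(1)=\frac{2^\alpha-(2-1/N_s)^\alpha}{\Gamma(\alpha+1)}
\ge\frac{2^{\alpha-1}}{\Gamma(\alpha)N_s}.
\]

\subsection{The cost of the margin}

Let $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$,
$B=[\,0\ \ 1\,]^\top$, $H=[\,1\ \ 0\,]$, $u_0=0$ and $u_1=-1$. Then $z_0=0$ and
$c(\rho)=-\rho^2/\Gamma(2\alpha+1)$, so the exact maximum is $0$. Take
$L^\ns=2/\Gamma(2\alpha+1)$, which is the least smoothness constant on every
subinterval. The first subinterval contains the node $0$ and has margin
$\kappa L^\ns N_s^{-2\alpha}$. Thus the upper bound in \eqref{eq:gap} is
attained.

\section{Conclusions}

The conservatism estimate of \cite{Sop2026} follows from the first-order
condition at a maximum and one Lipschitz inequality. Under strict feasibility,
one convex combination then gives the convergence of the feasible sets, at the
rate $N_s^{-\min\{1,2\alpha\}}$ on bounded sets. Bernstein polynomials are not
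needed, and without them the same nodes certify the constraints with margins $q$
times smaller. The examples show that a better worst-case order for the gap
would require a different construction.

\begin{thebibliography}{10}

\bibitem{Monje2010}
C.~A. Monje, Y.~Chen, B.~M. Vinagre, D.~Xue, and V.~Feliu.
\emph{Fractional-order Systems and Controls: Fundamentals and Applications}.
Springer, 2010.

\bibitem{SPS2014}
P.~Sopasakis, P.~Patrinos, and H.~Sarimveis.
MPC for sampled-data linear systems: Guaranteeing constraint satisfaction in
continuous-time.
\emph{IEEE Trans. Autom. Control}, 59(4):1088--1093, 2014.

\bibitem{SS2017}
P.~Sopasakis and H.~Sarimveis.
Stabilising model predictive control for discrete-time fractional-order systems.
\emph{Automatica}, 75:24--31, 2017.

\bibitem{Sop2026}
P.~Sopasakis.
Sampled-data optimal control of linear fractional-order systems.
arXiv:2609.12961, 2026.

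\bibitem{Rivlin1970}
T.~J. Rivlin.
Bounds on a polynomial.
\emph{J. Res. Nat. Bur. Standards}, 74B:47--54, 1970.

\bibitem{FS2007}
C.~A. Floudas and O.~Stein.
The adaptive convexification algorithm: A feasible point method for
semi-infinite programming.
\emph{SIAM J. Optim.}, 18:1187--1208, 2007.

\bibitem{Robinson1975}
S.~M. Robinson.
An application of error bounds for convex programming in a linear space.
\emph{SIAM J. Control}, 13:271--273, 1975.

\bibitem{SP2021}
J.~Schmid and M.~Poursanidis.
Approximate solutions of convex semi-infinite optimization problems in finitely
many iterations.
arXiv:2105.08417, 2021.

\bibitem{RW1998}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}.
Springer, 1998.

\bibitem{Kaczorek2011}
T.~Kaczorek.
\emph{Selected Problems of Fractional Systems Theory}.
Springer, 2011.

\end{thebibliography}
\end{document}
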